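\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,graphicx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hc}{\hat{c}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\BPP}{\mathcal{BPP}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dev}{\mathrm{dev}}

\begin{document}
\begin{frontmatter}

\title{The Approximability of Min-Max-Min Spanning Trees and Assignments with Discrete Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In min-max-min robust optimization with discrete budgeted uncertainty, one prepares $K$ solutions, an adversary raises at most $\Gamma$ cost coefficients, and the cheapest prepared solution is used. For nonnegative costs and every fixed $K\ge2$ and $\Gamma\ge1$, we determine the best possible approximation ratio for the spanning tree and assignment problems up to an absolute constant factor, assuming $\NP\not\subseteq\BPP$.

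Both problems are inapproximable precisely when $2\le\Gamma\le K-2$. In particular, it is $\NP$-complete to decide whether a graph has four spanning trees such that any two edge failures leave one of them intact. Outside this range, the spanning tree problem has a randomized approximation algorithm whose ratio is an absolute constant, and it has a randomized approximation scheme precisely when $K=2$ or $\Gamma=1$. For the assignment problem, the best ratio is exactly $K$ if $\Gamma\in\{1,K-1\}$, and it is $\Theta(\sqrt{\Gamma/(\Gamma-K+1)})$ if $\Gamma\ge K$. The algorithms for assignments are deterministic, take time polynomial in $K$ and $\Gamma$, and also apply to shortest paths.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A combinatorial optimization problem is given by a nonempty family $\X$ of feasible subsets of the items $[n]=\{1,\ldots,n\}$ and by nominal costs $\hc\in\mathbb{Q}^n_{\ge0}$. Writing $\hc(x)=\sum_{e\in x}\hc_e$, it reads
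\begin{equation}\label{eq:min}
\min_{x\in\X}\hc(x). \tag{M$^1$}
\end{equation}
Under discrete budgeted uncertainty, every item also has a deviation $d_e\ge0$. An adversary chooses a set $S$ of items, which we call an \emph{attack}, and the cost of $x$ becomes $c^S(x)=\hc(x)+d(S\cap x)$. Bertsimas and Sim~\cite{BS} reduced the robust problem with budget $\Gamma$,
\begin{equation}
\min_{x\in\X}\ \max_{|S|\le\Gamma}c^S(x), \tag{M$^2$}
\end{equation}
to $n+1$ instances of~\eqref{eq:min}. If $K$ solutions may be prepared, as proposed by Buchheim and Kurtz~\cite{BK}, one obtains the following special case of $K$-adaptability~\cite{HKW}:
\begin{equation}\label{eq:mmm}
\opt=\min_{\xx=(x^1,\ldots,x^K)\in\X^K}\ \max_{|S|\le\Gamma}\ \min_{k\in[K]}c^S(x^k). \tag{M$^3$}
\end{equation}
Preparing a solution is expensive, so $K$ is usually a small number dictated by the application. This raises the question of which $K$ and $\Gamma$ still permit an efficient algorithm with a guarantee.

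Goerigk, Kurtz and Poss~\cite{GKP} initiated the study of~\eqref{eq:mmm}. They proved $\NP$-hardness for $K=2$ for six classical problems and proposed heuristics. For spanning trees and assignments with fixed $K$, their classification leaves open whether the hardness is weak or strong. Their result excluding every approximation ratio concerns paths with at most five edges and needs $K$ to be part of the input. The exact algorithms in~\cite{CGKP,TG} and the guarantees in~\cite{Kurtz} assume convex uncertainty, for which the problem has a different optimal value.

Two special cases have been studied separately. For spanning trees with $\hc=0$ and $d=1$, a tuple of cost zero is an \emph{uncovering-by-bases} in the sense of Bailey and Stevens~\cite{Bailey}, who construct such tuples for several graph classes. For shortest paths with $\Gamma=K-1$ and large deviations, one obtains the min-max disjoint paths problem~\cite{LMS,Bhaskar}.

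In this paper we determine the approximability of~\eqref{eq:mmm} for spanning trees and assignments, up to absolute constants, for all fixed $K$ and $\Gamma$. Section~\ref{sec:complexity} contains the lower bounds. The main one says that deciding whether $\opt=0$ is $\NP$-complete whenever $2\le\Gamma\le K-2$. The difficulty is that $K$ solutions can survive $\Gamma$ failures in many different ways, and a reduction must control all of them. We do this with an extremal argument that forces the solutions to behave like trees of prescribed weights sharing edge capacities. Section~\ref{sec:alg} gives algorithms for all other pairs $(K,\Gamma)$, whose ratios match the lower bounds either exactly or up to an absolute constant. Some of the algorithms for spanning trees are randomized. We close with open questions in Section~\ref{sec:conclusion}.

\section{Complexity results}\label{sec:complexity}

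Throughout, $K\ge2$ and $\Gamma\ge1$. An assignment is a perfect matching in a bipartite graph whose two sides we call tasks and machines. Graphs may have parallel edges. The \emph{cost} of a tuple is its objective value in~\eqref{eq:mmm}, and the \emph{pattern} of an item $e$ is the set $\{k:e\in x^k\}$.

The \emph{approximation threshold} is the infimum of the ratios achieved by polynomial-time algorithms, which may be randomized with success probability at least $2/3$. Table~\ref{tbl} collects our results. Its lower bounds are $\NP$-hardness results, so for deterministic algorithms they only require $\mathcal{P}\ne\NP$.

\begin{table}[htb]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{l|cccc|l}
Problem & $\Gamma=1$ & $2\le\Gamma\le K-2$ & $\Gamma=K-1$ & $\Gamma\ge K$ & Theorems\\ \hline
Spanning tree, $K=2$ & $1$ & -- & $1$ & $1$ & \ref{thm:tree}\\
Spanning tree, $K\ge3$ & $1$ & $\infty$ & in $[2,57]$ & in $[1+1/\Gamma,57]$ & \ref{thm:main}, \ref{thm:apx}, \ref{thm:tree}\\
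Assignment & $K$ & $\infty$ & $K$ & $\Theta(\sqrt{\Gamma/r})$ and $>1$ & \ref{thm:main}--\ref{thm:paths}, \ref{thm:K}, \ref{thm:sqrt}\\
Directed shortest path & $\le K$ & $\le K$ & $K$ & $\Theta(\sqrt{\Gamma/r})$ & \ref{thm:paths}, \ref{thm:K}, \ref{thm:sqrt}
\end{tabular}}
\caption{Approximation thresholds of~\eqref{eq:mmm} for fixed $K$ and $\Gamma$, assuming $\NP\not\subseteq\BPP$. Here $r=\Gamma-K+1$, and $\Theta$ hides absolute constants.}\label{tbl}
\end{table}

The numbers in our reductions depend only on $K$ and $\Gamma$. Hence the assignment problem is strongly $\NP$-hard for all $K\ge2$ and $\Gamma\ge1$, and the spanning tree problem is strongly $\NP$-hard for all $K\ge3$ and $\Gamma\ge2$.

\subsection{Packing trees of different weights}

Fix positive integer weights $w_1,\ldots,w_K$ with $w_1=w_2=1$ and $W:=w_K=\max_k w_k\ge2$. A \emph{network} is a graph with a root $\rho$ whose edges, called \emph{links}, have capacities in $\{w_1,\ldots,w_K\}$. A \emph{quasi-tree} is a set of pairwise non-parallel links together with a bijection that maps each vertex other than $\rho$ to an incident link of the set. Every spanning tree is a quasi-tree. The wider notion will let us treat assignments at the same time.

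A \emph{packing} is a $K$-tuple of quasi-trees in which the total weight of the pattern of each link is at most its capacity. The link is \emph{full} if equality holds. A packing is \emph{plain} if it consists of spanning trees and each link either
\begin{itemize}
\item has capacity $w_k$ and pattern contained in $\{k\}$, for some $k$, or
\item has capacity $W$ and pattern contained in $\{1,2\}$.
\end{itemize}
We reduce from satisfiability of CNF formulas in which every literal occurs in exactly two clauses, which is $\NP$-complete~\cite{BKS}.

\begin{lemma}\label{lem:packing}
From such a formula one can construct in polynomial time a network $H$ that has a plain packing if the formula is satisfiable, and no packing otherwise. Moreover, $H$ has a vertex $g$ whose only links are $K$ links to $\rho$, of capacities $w_1,\ldots,w_K$.
\end{lemma}
\begin{proof}
Let $I=\{k:w_k=1\}$. A \emph{tie} consists of $|I|$ parallel links of capacity $1$. Besides $\rho$ and $g$, the network has the following parts.

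For each variable there is a cycle $\rho,v_1,\ldots,v_5,\rho$ of links of capacity $W$. For each $k\notin I\cup\{K\}$, every $v_i$ has a further link to $\rho$ of capacity $w_k$, called a \emph{spoke}. The vertex $v_3$ is tied to $\rho$. The vertices $v_1,v_2$ represent the positive occurrences of the variable, and $v_4,v_5$ the negative ones.

For each clause there is a vertex $q$, tied to the vertices that represent its literals. These vertices and $q$ form the \emph{class} of the clause. We join $q$ to $\rho$ by one link of capacity $w_k$ for each $k\notin I$, and by $|I|-1$ links of capacity $1$.

Suppose that the formula is satisfied. Each tree takes its own link at $g$, and each tree $k\notin I$ takes its own link at every clause vertex. The trees outside $I\cup\{K\}$ take their spokes. Tree $K$ takes each variable cycle, omitting $v_1v_2$ if the variable is true and $v_4v_5$ if it is false.

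The omitted links define a loopless graph on the classes without isolated vertices. Using a spanning forest, color the classes with $1$ and $2$ so that each has a neighbor of the other color. Every tree in $I$ takes its own link of each tie. In a class of color $i$, the $|I|-1$ unit links from $q$ to $\rho$ go to the trees in $I\setminus\{i\}$. Tree $i$ reaches the class through an omitted link from a class of the other color. This is a plain packing.

Conversely, take any packing, and let $h$ indices have weight $W$. Exactly $6+5(h-1)=5h+1$ links of capacity $W$ are incident with the five vertices of a variable. The quasi-trees of weight $W$ fill at least $5h$ of them. Set the variable to true if one of these links is not used by them and is incident with $v_1$ or $v_2$, and to false otherwise.

Assume that a clause is unsatisfied, and let $v$ represent one of its literals. All links of capacity $W$ at $v$ are then filled by quasi-trees of weight $W$. Each quasi-tree with $1<w_k<W$ must therefore map $v$ to a spoke of capacity less than $W$. The total weight of these quasi-trees equals the total capacity of these spokes, so they fill them. Likewise, the quasi-trees outside $I$ fill all links of capacity greater than $1$ at $q$.

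Among the links incident with the class, only the ties and the $|I|-1$ unit links from $q$ to $\rho$ remain for the quasi-trees in $I$. The class has one more vertex than it has ties, and a quasi-tree uses at most one link of each tie. So all $|I|$ quasi-trees need one of these $|I|-1$ unit links, a contradiction.
\end{proof}

To obtain an instance of~\eqref{eq:mmm}, we replace each link of a connected network by a \emph{chain}. This is a path with new inner vertices in which each step, called a \emph{position}, consists of one or more parallel edges. We may also add a closed chain from $\rho$ to $\rho$. Let $G$ be the resulting graph.

A \emph{layout} is an edge set obtained from a quasi-tree $Q$ as follows. From the chain of each link in $Q$, take one edge of every position; we say that the layout \emph{crosses} this chain. From every other chain, take one edge of all positions but one. Every spanning tree of $G$ is a layout. Conversely, if $Q$ is a spanning tree, then so is the layout.

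\begin{lemma}\label{lem:transfer}
Given $G$ with nominal costs and deviations, one can construct in polynomial time an assignment instance on which~\eqref{eq:mmm} has the same optimal value as on the layouts of $G$. Each of its edges either has the data of an edge of $G$ or has $\hc_e=d_e=0$.
\end{lemma}

The construction is given in~\ref{app}. For a lower bound on both problems, it now suffices to turn plain packings into cheap tuples of spanning trees, and cheap tuples of layouts into packings.

\subsection{Inapproximability}

Let $2\le\Gamma\le K-2$ and put $s=K-\Gamma\ge2$. A \emph{template} is a family $\Delta$ of subsets of $[K]$, closed under taking subsets, such that
\begin{itemize}
\item[(T1)] $[K]$ is not a union of $\Gamma$ members,
\item[(T2)] for each $j$, the set $[K]\setminus\{j\}$ is a union of $\Gamma$ members,
\item[(T3)] some member has $s$ elements.
\end{itemize}
Members may be repeated in these unions. Templates exist: take all singletons and all proper subsets of $[s+1]$. By (T2), all singletons belong to a template, so by (T1) no member has more than $s$ elements. We associate with a template the weights
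\[
w_k=s+1-\max\{|A|:k\in A\in\Delta\}\in[s].
\]

\begin{lemma}\label{lem:template}
In every template, no member contains two indices of weight greater than $1$, and some index has weight greater than $1$.
\end{lemma}
\begin{proof}
Let $U$ be a member of size $s$ and let $T=[K]\setminus U$, so $|T|=\Gamma$. The indices in $U$ have weight $1$. A member containing two elements of $T$ would cover $[K]$ together with $U$ and $\Gamma-2$ singletons. So there is no such member, which proves the first claim.

Suppose that all weights are $1$. Then each $t\in T$ lies in a member $A_t=\{t\}\cup(U\setminus\{i_t\})$ with $i_t\in U$. For $t'\in T\setminus\{t\}$, the pair $\{t',i_t\}$ is not a member, as it would cover $[K]$ together with $A_t$ and $\Gamma-2$ singletons. Hence $i_t\notin A_{t'}$, and all $i_t$ equal the same index $i$. Since $|T|\ge2$, no member contains two of the $\Gamma+1$ elements of $T\cup\{i\}$. This contradicts (T2) for $j\in U\setminus\{i\}$.
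\end{proof}

\begin{theorem}\label{thm:main}
Fix $K$ and $\Gamma$ with $2\le\Gamma\le K-2$. Deciding whether $\opt=0$ is $\NP$-complete for the spanning tree problem on simple graphs with $\hc=0$ and $d=1$, and for the assignment problem with $\hc=0$ and $d\in\{0,1\}^n$. Hence neither problem can be approximated within any factor in deterministic polynomial time unless $\mathcal{P}=\NP$.
\end{theorem}
\begin{proof}
Both problems are in $\NP$, since all attacks can be enumerated.

\emph{Construction.} Choose a template $\Delta$ that minimizes $\sum_k w_k$. This takes constant time. Number the indices so that $1$ and $2$ lie in a member $U$ of size $s$ and $w_K$ is largest. By Lemma~\ref{lem:template}, $w_K\ge2$, so Lemma~\ref{lem:packing} yields a network $H$.

For $0\le u\le s$, the \emph{chain of capacity $u$} consists of one single edge $z$ and of $s-u$ \emph{bundles}, which are positions with $\Gamma$ parallel edges. Replace each link by the chain of its capacity, and attach a closed chain of capacity $0$ at $\rho$. Set $\hc=0$ and $d=1$. A tuple has cost zero if and only if no $\Gamma$ of its patterns cover $[K]$.

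\emph{A plain packing gives cost zero.} Consider a chain of capacity $u$, and let $A$ be the pattern of its link, with $A=\emptyset$ for the closed chain. There is a set $J$, disjoint from $A$, with $|J|=s-u$ and $A\cup J\in\Delta$. Indeed, if $A\subseteq\{k\}$ and $u=w_k$, choose $J$ inside a largest member containing $k$. In the other cases choose it inside $U$.

Give $z$ the pattern $A\cup J$, and index the bundles by $J$. By (T2), we can give the edges of bundle $j$ patterns from $\Delta$ that partition $[K]\setminus\{j\}$. Now the solutions in $A$ cross the chain, each $j\in J$ misses only its bundle, and all others miss only $z$. We obtain $K$ spanning trees with all patterns in $\Delta$. By (T1), their cost is zero.

\emph{Cost zero gives a template.} Take $K$ layouts of cost zero, and let $\Delta'$ consist of all subsets of their patterns. It satisfies (T1) and contains all singletons, so its members have at most $s$ elements. Every bundle is missed by some layout. A layout that misses a bundle uses all other positions of that chain, including $z$.

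In the closed chain, the $s$ bundles are thus missed by $s$ different layouts, which make up the whole pattern $U'$ of $z$. In particular, each of these bundles is missed by exactly one layout. This gives (T3), and (T2) for $j\in U'$. For $j\notin U'$, use $U'$ and $\Gamma-1$ singletons. Hence $\Delta'$ is a template. Let $w'$ be its weights.

\emph{The weights $w'$ respect the capacities.} Let $A\ne\emptyset$ be the set of layouts crossing a chain of capacity $u$, and let $k\in A$ maximize $w'_k$. The pattern of $z$ contains $A$ and at least $s-u$ further layouts, namely those missing a bundle. Therefore $|A|+s-u\le s+1-w'_k$. Since $A\in\Delta'$, Lemma~\ref{lem:template} gives
\begin{equation}\label{eq:cap}
w'(A)=w'_k+|A|-1\le u.
\end{equation}

\emph{The weights $w'$ are the intended ones.} Every layout crosses exactly one of the $K$ chains at $g$. Summing~\eqref{eq:cap} over these chains gives $\sum_k w'_k\le\sum_k w_k$, and equality holds by the choice of $\Delta$. So each link at $g$ is full. Each is therefore crossed by at least one layout, and hence by exactly one. It follows that $w'$ is a permutation of $w$. After renumbering the layouts, \eqref{eq:cap} says that their quasi-trees form a packing.

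Lemmas~\ref{lem:packing} and~\ref{lem:transfer} complete both reductions. To make the spanning tree instance simple, replace each vertex by a clique with at least $2K$ vertices, and attach its edges at different vertices of the clique. The clique contains $K$ edge-disjoint spanning trees, which only add patterns of size at most one. Conversely, contracting the cliques turns a spanning tree into a connected spanning subgraph of the old graph. So the answer is unchanged.
\end{proof}

\subsection{Lower bounds in the remaining cases}

Lemma~\ref{lem:packing} also excludes approximation schemes for larger budgets. The proof of the next result is in~\ref{app}.

\begin{theorem}\label{thm:apx}
Fix $K\ge3$ and $\Gamma\ge K-1$. For the spanning tree and assignment problems, it is $\NP$-hard to approximate~\eqref{eq:mmm} within a factor less than $2$ if $\Gamma=K-1$, or less than $1+1/\Gamma$ if $\Gamma\ge K$.
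\end{theorem}

For assignments we obtain larger gaps from the following \emph{linkage problem}, which is $\NP$-complete~\cite{FHW}: given a digraph $G_0$, are there arc-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$? We may assume that the four terminals are distinct, that no arc enters an $a_i$, and that no arc leaves a $b_i$. Our construction extends the reduction for two paths in~\cite{LMS}. Using copies of $G_0$ as switches is an idea of~\cite{GKRSY}.

\begin{theorem}\label{thm:paths}
For fixed $K$ and $\Gamma$, it is $\NP$-hard to approximate~\eqref{eq:mmm} for the assignment problem within a factor less than
\begin{itemize}
\item[(a)] $K$, if $\Gamma=K-1$;
\item[(b)] $\frac12\lfloor\sqrt{(K-1)/r}\rfloor$, if $r=\Gamma-K+1\ge1$;
\item[(c)] $\Gamma/(\Gamma-1)$, if $K=2$ and $\Gamma\ge2$;
\item[(d)] $K$, if $\Gamma=1$.
\end{itemize}
Parts (a)--(c) also hold for the directed shortest path problem.
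\end{theorem}

Since $\Gamma/r=1+(K-1)/r$ and every ratio is at least $1$, part (b) gives the bound $\Omega(\sqrt{\Gamma/r})$ in Table~\ref{tbl}.

\begin{proof}
For $q\ge2$ we define a digraph $N_q$ with source $\sigma$ and sink $\tau$. Take $q-1$ copies of $G_0$, indexed by superscripts, and add to copy $j$ the arcs $a_1^jb_2^j$, $a_2^jb_1^j$, $\sigma a_2^j$ and $b_1^j\tau$. All arcs so far have nominal cost $0$. Add $q$ arcs of nominal cost $1$, namely $\sigma a_1^1$, the arcs $b_2^ja_1^{j+1}$ for $j\le q-2$, and $b_2^{q-1}\tau$.

In a yes-instance, using the linkage in each copy gives $q$ arc-disjoint $\sigma$--$\tau$ paths of nominal cost $1$ each. In a no-instance, any $q$ arc-disjoint paths include one of nominal cost $q$. To see this, note that they use all arcs leaving $\sigma$. If one path reaches $a_1^j$, it must leave copy $j$ at $b_2^j$, since otherwise it forms a linkage with the path through $a_2^j$. So the path starting with $\sigma a_1^1$ collects all arcs of cost $1$.

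We first prove (a)--(c) for shortest paths.

(a) Take $N_K$ with all deviations equal to $K$. In a yes-instance, $\opt\le1$. In a no-instance, among any $K$ paths either two share an arc or one has nominal cost $K$. In both cases an attack of size $K-1$ makes every path cost at least $K$.

(b) Let $q=\lfloor\sqrt{(K-1)/r}\rfloor$. We may assume $q\ge2$. Put $p=qr$, so that $pq\le K-1$. Join $\sigma$ to $\tau$ by $p$ parallel copies of $N_q$ and by $K-1-pq$ single arcs of nominal cost $0$. All these arcs have deviation $q$. Add a \emph{reserve path} of $\Gamma$ arcs with $\hc_e=0$ and $d_e=1/r$.

In a yes-instance, take $K-1$ arc-disjoint paths of nominal cost at most $1$ and the reserve path. An attack that hits the first $K-1$ paths contains at most $r$ reserve arcs. Hence $\opt\le1$.

In a no-instance, take any $K$ paths. Call a path \emph{short} if its nominal cost is less than $q$ and it is not the reserve path. The short paths in one copy of $N_q$ can be hit with $q$ arcs. If there are at most $q$ of them, $q-1$ arcs suffice. Let $u$ copies contain more than $q$ short paths. Counting by copies, all short paths can be hit with $K-1-(p-u)$ arcs. Counting by paths, they can be hit with $K-u$ arcs. The smaller number is at most $K-p/2$. Spending the remaining budget on the reserve path shows that $\opt\ge p/(2r)=q/2$.

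(c) Add the arcs $\sigma a_i$ and $b_i\tau$ to $G_0$ for $i=1,2$, and set $\hc=0$. The arcs $\sigma a_2$ and $b_2\tau$ have deviation $1$. Subdivide every other arc into $\Gamma$ arcs of deviation $1/\Gamma$. A linkage gives cost at most $(\Gamma-1)/\Gamma$. Without a linkage, any two paths share an original arc, or both contain an arc of deviation $1$. Their cost is then at least $1$.

To pass to assignments, create a task for each vertex except $\tau$ and a machine for each vertex except $\sigma$. An arc $uv$ joins task $u$ to machine $v$. The task and machine of each inner vertex are joined by an \emph{idle} edge with $\hc_e=d_e=0$. A perfect matching consists of a $\sigma$--$\tau$ path and some cycles, all vertex-disjoint, and the idle edges of the other vertices. Dropping the cycles increases no cost, so $\opt$ is preserved.

(d) Replace each arc $uv$ of $N_K$ by a path $u,y,y',v$ whose first arc inherits the nominal cost. Add vertices $p_1,\ldots,p_{K-2}$ with arcs $y'p_i$ and $p_iy$, and pass to assignments as above. The edges $yy'$ and the idle edges of the $p_i$ get deviation $K$. All remaining data are zero.

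In a yes-instance, start from $K$ arc-disjoint paths of nominal cost $1$. For each arc $uv$, give the $K-2$ triangles $y,y',p_i$ to different matchings whose paths avoid $uv$. No edge of positive deviation lies in all matchings, so $\opt\le1$.

Conversely, take a tuple of cost less than $K$. We may assume that all its nominal costs are less than $K$, by replacing any other matching with a copy of such a matching. Then no edge of deviation $K$ lies in all matchings. For each arc $uv$, every triangle therefore occurs in some matching. These $K-2$ matchings are different, and a further one avoids $yy'$. So at most one of the $K$ paths uses $uv$. The paths are arc-disjoint and have nominal costs less than $K$, so we have a yes-instance.
\end{proof}

\section{Approximation algorithms}\label{sec:alg}

In this section $\X$ is the set of spanning trees, of assignments, or of $\sigma$--$\tau$ paths. We always choose an optimal tuple in which every nominal cost is at most $\opt$. This is possible because a more expensive solution is never used and can be replaced by a copy of another one. Our deterministic algorithms rely on the following subroutine.

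\begin{lemma}\label{lem:sum}
Let $N,a$ and $u_e$, $e\in[n]$, be nonnegative integers, and let $E'\subseteq[n]$. For an $N$-tuple of solutions, let $m_e$ be the number of its members that contain $e$. In time polynomial in $N$ and the input size, one can minimize
\[
\sum_e\hc_em_e+\max_{S\subseteq E',\,|S|\le a}\ \sum_{e\in S}d_em_e
\]
over the $N$-tuples with $m\le u$, or find that there is none.
\end{lemma}
\begin{proof}
As in~\cite{BS}, the maximum equals the minimum of $a\eta+\sum_{e\in E'}\max\{d_em_e-\eta,0\}$ over $\eta\in\{jd_e:e\in[n],\,0\le j\le N\}$. For fixed $\eta$, the objective is a sum of nondecreasing convex functions of the $m_e$. Replace $e$ by $\min\{u_e,N\}$ parallel copies, priced at the successive increments of its function. It remains to find $N$ disjoint solutions of minimum total cost. For trees this is weighted matroid union, and for paths it is a minimum-cost flow problem. For assignments, compute a cheapest $N$-regular spanning subgraph and split it into perfect matchings by K\H{o}nig's theorem; see~\cite{Schrijver}.
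\end{proof}

\subsection{Budgets smaller than $K$}

For disjoint paths, it is classical to minimize the total length in place of the maximum~\cite{LMS}. The following algorithm adds a threshold on the deviations to this idea.

\begin{theorem}\label{thm:K}
Problem~\eqref{eq:mmm} has a deterministic $K$-approximation for spanning trees and assignments if $\Gamma\in\{1,K-1\}$, and for shortest paths if $\Gamma\le K-1$. It runs in time polynomial in $K$ and the input size.
\end{theorem}
\begin{proof}
For each $\theta\in\{0,d_1,\ldots,d_n\}$, call an item \emph{heavy} if $d_e>\theta$ and \emph{light} otherwise. Using Lemma~\ref{lem:sum}, we compute two candidates if they exist, each with an upper bound on its cost. We return the candidate with the smallest bound, padded with copies to length $K$.

The first candidate is a solution without heavy items of minimum nominal cost $C$. Its bound is $C+\Gamma\theta$.

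The second candidate minimizes the total nominal cost $C$ of a tuple. If $\Gamma=1$, we ask for $K$ solutions with each heavy item in at most $K-1$ of them. If $\Gamma\ge2$, we ask for $\Gamma+1$ solutions with each heavy item in at most one. An attack with $j$ heavy items leaves at least $m=\Gamma+1-j$ solutions free of them, and it contains at most $m-1$ light items. So a valid bound is
\[
\max_{1\le m\le\Gamma+1}\big(C/m+(m-1)\theta\big).
\]

Consider the largest $\theta\le\opt$, for which the heavy items are those with $d_e>\opt$. If a member of the optimal tuple has no heavy item, the first bound is at most $(\Gamma+1)\opt\le K\opt$.

Otherwise, every member has a heavy item, but no $\Gamma$ heavy items hit all members. We claim that the second candidate exists and has $C\le K\opt$. This suffices, since $K/m+m-1\le K$ for $1\le m\le K$. If $\Gamma=1$, the optimal tuple is feasible for the second problem. The same holds if $\Gamma=K-1$, since a shared heavy item and $K-2$ further ones would hit all members.

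For paths and general $\Gamma$, consider the union of the $K$ optimal paths. Give heavy edges capacity $1$ and light edges capacity $m_e$. If a $\sigma$--$\tau$ cut had capacity at most $\Gamma$, we could hit all paths by attacking its heavy edges and one heavy edge of each path that uses a light edge of the cut. Hence there is an integral flow of value $\Gamma+1$, and its nominal cost is at most $\sum_e\hc_em_e\le K\opt$.
\end{proof}

\subsection{Budgets of at least $K$}

The next lemma extracts two groups of solutions from any good tuple. An attack can ruin only few members of the first group, and the second group is cheap on average. For $\delta\in[0,1]^n$ we write $|\delta|=\sum_e\delta_e$ and $\dev_k(\delta)=\sum_{e\in x^k}\delta_ed_e$. We use the Chernoff bound in the following form: a sum $X$ of independent $[0,1]$-valued variables with mean $\mu\ge4$ satisfies
\begin{equation}\label{eq:chernoff}
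\Pr[X\le1]\le\mu\exp(1-\mu)<1/5.
\end{equation}

\begin{lemma}\label{lem:structure}
Let $\Gamma\ge K-1$ and let $\xx$ have cost at most $1$. Call an item heavy if $d_e>1$ and light otherwise, and say that $S$ \emph{kills} $k$ if $c^S(x^k)>1$. There is a set $R\subseteq[K]$ with the following properties, where $D=\Gamma+1-|R|$.
\begin{itemize}
\item[(a)] Every attack $S$, of any size, kills at most $2|S|$ indices of $R$. In particular, $\hc(x^k)\le1$ for $k\in R$. No heavy item lies in two of these solutions.
\item[(b)] If $\delta\in[0,1]^n$ is supported on light items, at most $\frac52|\delta|$ indices $k\in R$ have $\dev_k(\delta)\ge4$.
\item[(c)] If $D\ge1$, then $|R|<K$. Moreover, for each $N\ge K-|R|$ there is then an $N$-tuple of solutions, each of nominal cost at most $1$ and without heavy items, whose total deviation under any attack of size at most $D$ is at most $28N$.
\end{itemize}
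\end{lemma}
\begin{proof}
Let $R_0$ be a largest set of indices that are all killed by some attack $S_0$ with $2|S_0|\le|R_0|$. Let $R$ consist of the other indices whose solution has a heavy item, and let $R_2$ be the rest. If (a) failed, we could enlarge $R_0$. For (b), sample each item $e$ independently with probability $\delta_e$. By~\eqref{eq:chernoff}, each index in question is killed with probability at least $4/5$. By (a), the expected number of killed indices in $R$ is at most $2|\delta|$.

For (c), put $B=\Gamma-|R|-|S_0|$. From $\Gamma\ge K-1$ and $|R_0|\ge2|S_0|$ we get
\begin{equation}\label{eq:B}
B\ge|S_0|+|R_2|-1.
\end{equation}
No attack of size at most $B$ kills all of $R_2$, since we could add $S_0$ and one heavy item for each index of $R$. If $R_2=\emptyset$, this forces $B<0$, so $S_0=\emptyset$ by~\eqref{eq:B}, and $D\le0$. Hence $R_2\ne\emptyset$, and~\eqref{eq:B} gives $|R_2|\le B+1$ and $D=B+1+|S_0|\le2(B+1)$.

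We claim that every $\delta\in[0,1]^n$ with $|\delta|\le B+1$ has $\dev_k(\delta)\le7$ for some $k\in R_2$. Suppose not. Sample an attack with probabilities $\frac47\delta_e$, and let $Z\subseteq R_2$ be the set of indices it does not kill. By~\eqref{eq:chernoff}, $\mathbb{E}|Z|\le(B+1)/5$. The polytope
\[
\{\delta'\in[0,1]^n:\dev_k(\delta')\ge\dev_k(\delta)/7\text{ for all }k\in Z\}
\]
contains $\delta/7$. A vertex minimizing $|\delta'|$ has at most $|Z|$ fractional entries. Its support therefore has size at most $(B+1)/7+|Z|$, and it kills all of $Z$. The union of the two attacks kills all of $R_2$, and its expected size is at most $(\frac47+\frac17+\frac15)(B+1)<B+1$. This is a contradiction.

By the minimax theorem, there is a probability vector $\lambda$ on $R_2$ with $\sum_k\lambda_k\dev_k(\delta)\le7$ for all these $\delta$. The weighted deviation under an attack of size at most $D$ is then at most $14$. We round to equal weights, as is done for $k$-splittable flows~\cite{Baier}. Take $\lfloor2N\lambda_k\rfloor$ copies of each $x^k$, $k\in R_2$. These are at least $2N-|R_2|\ge N$ solutions, and any $N$ of them form the required tuple.
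\end{proof}

\begin{theorem}\label{thm:sqrt}
For $\Gamma\ge K$, Problem~\eqref{eq:mmm} for spanning trees, assignments and shortest paths has a deterministic $O(\sqrt{\Gamma/(\Gamma-K+1)})$-approximation. It runs in time polynomial in $K$, $\Gamma$ and the input size.
\end{theorem}
\begin{proof}
Enumerate the threshold $\theta$ as in Theorem~\ref{thm:K}, and all integers $a\in[\Gamma+1]$ and $0\le L<K$ with $L\ge\Gamma+1-6a$. Apply Lemma~\ref{lem:sum} twice, with $E'$ the set of light items.
\begin{enumerate}
\item Compute $L$ solutions that share no heavy item, for attack size $a$. Let $F_1$ be the optimal value.
\item Compute $K-L$ solutions without heavy items, for attack size $12a$. Let $F_2$ be the optimal value.
\end{enumerate}
If both exist, the combined tuple has cost at most
\begin{equation}\label{eq:bound}
\max\{2F_1/a,\ F_2/(K-L)\}.
\end{equation}
Indeed, let an attack contain $t$ light items. If $t\le12a$, average over the second group. Otherwise at least $L-(\Gamma-t)>t-6a>t/2$ solutions of the first group contain no attacked heavy item. Their total cost is at most $(t/a)F_1$, so one of them costs at most $2F_1/a$. We return the tuple that minimizes~\eqref{eq:bound}.

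If $\opt=0$, then some solution has $\hc(x)=d(x)=0$, because $\Gamma\ge K$. The choice $\theta=0$, $L=0$, $a=\Gamma+1$ then makes~\eqref{eq:bound} zero. Otherwise scale so that $\opt=1$, take the largest $\theta\le1$, and apply Lemma~\ref{lem:structure} to an optimal tuple. We have $D\ge\Gamma-K+1\ge1$. Put $\beta=\sqrt{(\Gamma+1)/D}$ and $a=\lceil\beta D\rceil$. Then $D\le a\le\min\{2\beta D,\Gamma+1\}$ and $K/a\le\beta$.

Let $\delta$ range over the vectors in $[0,1]^n$ supported on light items with $|\delta|\le a$, and let $z$ range over the vectors in $[0,1]^R$ with sum at most $\frac52a$. By Lemma~\ref{lem:structure}(b), for each $\delta$ there is a $z$ with
\[
\sum_{k\in R}(1-z_k)\dev_k(\delta)\le4K.
\]
By the minimax theorem, a single $z$ works for all $\delta$. Discard the at most $5a$ indices with $z_k>1/2$, and let $L$ be the number of indices left in $R$. Then $\Gamma+1-6a\le|R|-5a\le L<K$.

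The remaining solutions have total nominal cost at most $K$, and total deviation at most $8K$ under any attack of $a$ light items. Hence $2F_1/a\le18K/a\le18\beta$. Lemma~\ref{lem:structure}(c) with $N=K-L$ gives $F_2/(K-L)\le1+28\cdot12a/D=O(\beta)$. Finally, $\beta\le\sqrt{2\Gamma/(\Gamma-K+1)}$.
\end{proof}

\subsection{Spanning trees}

For spanning trees we can control the nominal cost of each solution separately. Suppose that each edge is given a partition matroid on $[K]$, that is, a partition of $[K]$ into blocks with an upper bound for each block. A tuple \emph{obeys} these matroids if every pattern respects the bounds of its edge.

\begin{lemma}\label{lem:exact}
Let $K$ be fixed and $\hc$ be integral. Given partition matroids for the edges and numbers $C_1,\ldots,C_K$, a randomized algorithm finds spanning trees that obey the matroids and have nominal costs $C_1,\ldots,C_K$, if such trees exist. Its running time is polynomial in the input size, in $\sum_e\hc_e$, and in the logarithm of the inverse failure probability.
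\end{lemma}
\begin{proof}
Camerini, Galbiati and Maffioli~\cite{CGM} give a randomized pseudo-polynomial algorithm that finds a common base of prescribed integer weight in two linearly represented matroids. We apply it to the ground set of pairs $(e,k)$. The first matroid is the direct sum of $K$ copies of the graphic matroid. The second is the direct sum of the partition matroids, truncated to the rank of the first; if its rank is smaller, no tuple exists. Each block is represented by a Vandermonde matrix, and multiplication by a random integer matrix represents the truncation with high probability. The weights $\hc_e(1+\sum_f\hc_f)^{k-1}$ encode the $K$ cost equations in one.
\end{proof}

We combine this with a device from the dynamic program in~\cite{GKP}: within each pattern, only the $\Gamma$ largest deviations matter.

\begin{theorem}\label{thm:tree}
Fix $K$ and $\Gamma$. Problem~\eqref{eq:mmm} for spanning trees has a randomized algorithm, polynomial in the input size and $1/\varepsilon$, with ratio $1+\varepsilon$ if $K=2$ or $\Gamma=1$, and with ratio $57+\varepsilon$ if $\Gamma\ge K-1$. If $K=2$ or $\Gamma=1$ and $\hc$ is integral, the problem can also be solved exactly in randomized pseudo-polynomial time.
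\end{theorem}
\begin{proof}
A \emph{profile} consists of a set $M$ of at most $\Gamma2^{K+1}$ marked edges and a partition matroid for every edge, where the matroid of an unmarked edge $e$ depends only on $\{f\in M:d_f\ge d_e\}$. There are polynomially many profiles. The algorithm applies Lemma~\ref{lem:exact} to every profile and every cost vector, evaluates the resulting tuples by enumerating all attacks, and returns the best one.

To obtain polynomial time, we first use Theorem~\ref{thm:K} or~\ref{thm:sqrt} to find a tuple of cost $V\le\gamma\,\opt$, where $\gamma$ is a constant. If $V=0$ we are done. Otherwise we delete the edges with $\hc_e>V$ and round the other nominal costs down to multiples of $\varepsilon V/(\gamma n)$. This preserves an optimal tuple and changes the cost of any tree by at most $\varepsilon\,\opt$.

Scale so that the original optimum is $1$. We then have a tuple $\xx$ whose cost and nominal costs are at most $1$. In each case we exhibit a tuple and a profile that it obeys, and we bound the cost of every tuple $\yy$ that obeys this profile and has the same nominal costs.

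\emph{Case $\Gamma=1$.} Mark an edge of largest deviation $\theta$ among those common to all trees of $\xx$, with $\theta=-\infty$ if there is none. Allow each edge with $d_e>\theta$ in at most $K-1$ trees. If an attacked edge is avoided by a tree of $\yy$, that tree costs at most $1$. Otherwise the cheapest tree costs at most $\min_k\hc(x^k)+\theta\le1$.

For the other cases, suppose that the edges carry labels. For each label, mark its $\Gamma$ edges of largest deviation, or all of them if there are fewer. A label is \emph{open} for an unmarked edge $e$ if $\Gamma$ marked edges with this label have deviation at least $d_e$. The label of $e$ itself is open. We use the following replacement property. In an attack of size at most $\Gamma$, the unmarked edges can be replaced one by one by new marked edges of at least the same deviation, with any prescribed open labels. Indeed, each time there are $\Gamma$ candidates and at most $\Gamma-1$ are taken.

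\emph{Case $K=2$.} Label the edges by their patterns in $\xx$. Allow a marked edge all subsets of its label, and an unmarked edge all subsets of its open labels. On two elements, every nonempty family closed under subsets is a partition matroid, so this is a profile. By the replacement property, for each attack on $\yy$ there is an attack on $\xx$ that raises both costs at least as much. Hence $\yy$ costs no more than $\xx$.

In these two cases, omitting the rounding gives an exact algorithm.

\emph{Case $\Gamma\ge K-1$.} Take $R$ and $D$ from Lemma~\ref{lem:structure}, and put $N=K-|R|$. If $D=0$, then $N=0$. Otherwise replace the trees outside $R$ by the $N$-tuple from part (c). Call the result $\xx'$. We use two labelings, each with its own marked edges.

The first labels an edge by its pattern within $R$. Within $R$, a marked edge may use any subset of its label. An unmarked edge $e$ may lie in at most $u_e$ trees, where $u_e$ is the largest size of an open label. The second labels an edge by the number of trees outside $R$ that contain it. Outside $R$, this number is bounded by the label for a marked edge, and by the largest open label for an unmarked edge. Together these rules form a profile that $\xx'$ obeys.

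In $\yy$, a heavy edge lies in at most one tree of $R$ and in no other tree, because this holds for all heavy edges in $\xx'$. Next, let $e$ be a light edge with $d_e>0$ that is unmarked in the first labeling, and put $j=\lfloor1/d_e\rfloor+1$. If $j\le\Gamma$, then $j$ marked edges of an open label kill all its indices, so $u_e\le2j$ by Lemma~\ref{lem:structure}(a). If $j>\Gamma$, then $u_e\le K\le j$. In both cases
\begin{equation}\label{eq:four}
d_eu_e\le2(1+d_e)\le4.
\end{equation}

Consider an attack of size at most $\Gamma$ under which every $y^k$ with $k\in R$ costs more than $29$. Split its $t$ light edges into the set $S_1$ of those marked in the first labeling and the rest $S_2$. Every tree of $R$ is of at least one of three kinds.
\begin{itemize}
\item It contains an attacked heavy edge. There are at most $\Gamma-t$ such trees.
\item It receives deviation more than $20$ from $S_1$. By Lemma~\ref{lem:structure}(b) with $\delta=1/5$ on $S_1$, there are at most $|S_1|/2$ such trees.
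\item It receives deviation more than $8$ from $S_2$. By~\eqref{eq:four}, there are at most $|S_2|/2$ such trees.
\end{itemize}
Thus $|R|\le\Gamma-t/2$, that is, $t\le2(D-1)$. In particular $D\ge1$ and $N\ge1$. By the replacement property for the second labeling and Lemma~\ref{lem:structure}(c), the $N$ trees of $\yy$ outside $R$ receive total deviation at most $56N$. One of them costs at most $57$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For fixed $K$ and $\Gamma$ and nonnegative costs, min-max-min spanning trees and assignments admit a finite approximation ratio exactly when the budget lies outside the range $2\le\Gamma\le K-2$, assuming $\NP\not\subseteq\BPP$. A guarantee is thus available for every budget with up to three prepared solutions, but not with four. The two problems share this boundary, although their thresholds at $\Gamma=K-1$ are very different: bounded by $57$ for spanning trees and equal to $K$ for assignments. Shortest paths admit a finite ratio for all $K$ and $\Gamma$.

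We have not optimized the constant $57$, and we do not know the exact thresholds for spanning trees when $K\ge3$ and $\Gamma\ge K-1$. We also leave open whether an absolute constant is attainable there in time polynomial in $K$, and whether the ratio $K$ is best possible for shortest paths when $\Gamma\le K-2$.

\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We create the following tasks and machines.
\begin{itemize}
\item Each position $p$ has a machine $\mu_p$ and an adjacent task $t_p$. For each edge $e$ of the position, $t_p$ is also joined to a private machine by an edge that inherits $\hc_e$ and $d_e$.
\item A chain with $b+1$ positions has $b$ tasks, each adjacent to the machines $\mu_p$ of all its positions.
\item Each parallel class $P$ of links has a machine $\mu_P$ and an adjacent task $t_P$. This task is also adjacent to $\mu_p$ for every position of every chain in $P$.
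\item Each vertex of the network other than $\rho$ has a task adjacent to the machines $\mu_P$ of its incident classes.
\end{itemize}
Dummy tasks, adjacent to all machines, balance the two sides. All edges that inherit no data have $\hc_e=d_e=0$.

Given a layout, assign the vertex tasks according to its quasi-tree. If $\mu_P$ is taken, send $t_P$ to a position of the crossed chain in $P$, and otherwise to $\mu_P$. The chain tasks occupy the other used positions. Send $t_p$ to the machine of the chosen edge if $p$ is used, and otherwise to $\mu_p$. With the dummy tasks, this is a perfect matching whose inherited edges are exactly the layout.

Conversely, in a perfect matching the vertex tasks occupy different machines $\mu_P$. For each of these classes, $t_P$ enters a chain, and the corresponding links form a quasi-tree. In these chains, all machines $\mu_p$ are occupied by tasks other than $t_p$. In every other chain this holds for all but at most one position. Each displaced task $t_p$ uses an inherited edge, so the inherited edges contain a layout. Since all data are nonnegative, the optimal values agree.
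\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
\emph{Case $\Gamma=K-1$.} Apply Lemma~\ref{lem:packing} with the weights $(1,1,2,\ldots,2)$. We use \emph{soft} edges of deviation $1$ and \emph{hard} edges of deviation $2$. A link of capacity $2$ becomes one soft edge. A link of capacity $1$ becomes a soft edge followed by a bundle of $K-1$ hard edges. All these edges have nominal cost $0$. Join one extra vertex to $\rho$ by a chain with a single position, consisting of $K$ hard edges of nominal costs $0,1,\ldots,1$.

Suppose that there is a plain packing. Give the extra edges to different trees, with the free one going to tree $1$. Links of capacity $2$ keep their patterns. A link of capacity $1$ has a pattern $A\subseteq\{i\}$ with $i\in\{1,2\}$. Give its soft edge the pattern $A\cup\{3-i\}$, and give each tree other than $3-i$ its own edge of the bundle.

Every pattern now has size at most one, or it equals $\{1,2\}$ and belongs to a soft edge. An attack of size $K-1$ that raises all of the trees $2,\ldots,K$ above cost $1$ consists of exactly one edge from each of them. It meets tree $1$ in at most one edge, which is soft. Hence $\opt\le1$.

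Conversely, take layouts of cost less than $2$. No attack of size $t\le K-1$ brings $t+1$ layouts to cost at least $2$, since we could also attack the extra edges of the others. So every hard edge lies in at most one layout. In particular, one layout has nominal cost $0$, say layout $1$, and all others have nominal cost $1$.

By the same argument, a soft edge lies in at most one of the layouts $2,\ldots,K$, and there are no two soft edges with patterns $\{1,j\}$ and $\{1,j'\}$ for different $j,j'\ge2$. After renumbering, $\{1,2\}$ is the only possible pattern with more than one element. The links of capacity $2$ are therefore respected. In a chain of capacity $1$, some layout misses the bundle, so it uses the soft edge without crossing. At most one layout can then cross, and it is layout $1$ or $2$. The quasi-trees thus form a packing.

\emph{Case $\Gamma\ge K$.} Apply Lemma~\ref{lem:packing} with the weights $(1,\ldots,1,\Gamma+2-K)$, whose sum is $\Gamma+1$. Take $\Gamma K^K2^{K+1}$ copies of $H$ and identify their roots. A link of capacity $u$ becomes one edge with $\hc_e=0$ and $d_e=1/u$.

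If there is a plain packing, use it in every copy. Every attack $S$ satisfies $\sum_k w_kc^S(x^k)\le|S|$, so $\opt\le\Gamma/(\Gamma+1)$.

Suppose that there is no packing, and take any $K$ layouts. In each copy, record the map that sends a layout to its link at $g$. If this map is a bijection, give each layout the capacity of that link as its weight. Some link is then overloaded, and we also record its capacity $u$ and its pattern $A$. There are at most $K^K2^{K+1}$ records, so $\Gamma$ copies have the same record. We attack within these copies.

If the map is not a bijection, attack each used link at $g$ in as many copies as its capacity. Some link is unused, so this takes at most $\Gamma$ edges. If the map is a bijection, attack the overloaded link in $u$ copies. For each layout outside $A$, also attack its link at $g$ in as many copies as its weight. The weight of $A$ is at least $u+1$, so this takes at most $u+(\Gamma+1)-(u+1)=\Gamma$ edges. In both cases every layout costs at least $1$, so $\opt\ge1$.

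Lemma~\ref{lem:transfer} carries both gaps over to assignments.
\end{proof}

\end{document}
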